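\documentclass[11pt,leqno]{article}

\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\score}{\mathit{score}}

\begin{document}

\title{Control Complexity in Fallback Voting via Two Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Erd\'elyi, Piras,
and Rothe on the complexity of the $22$ standard types of electoral control
in fallback voting. As in their work, we use the unique-winner model, and
votes are listed individually. One reduction from Satisfiability shows
resistance to all $14$ types of candidate control, and a second shows
resistance to six types of voter control. The two remaining types,
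destructive control by adding and by deleting voters, are solved in
polynomial time by counting votes of six kinds. The proof includes
resistance to destructive control by partition of voters when ties
eliminate, a case that the original theorem left open and that was
subsequently settled by a separate reduction.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The outcome of an election depends on the voters' preferences, but also on
who runs, who votes, and how the election is divided into rounds.
Bartholdi, Tovey, and Trick~\cite{BTT92} asked how hard it is for a chair
who controls these choices to make a given candidate win. Hemaspaandra,
Hemaspaandra, and Rothe~\cite{HHR07} asked the same about keeping a
candidate from winning. Together with a variant due to Faliszewski et
al.~\cite{FHHR09}, their scenarios form the $22$ standard types of control.

Fallback voting, due to Brams and Sanver~\cite{BS09}, is hard to control in
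almost all of these scenarios. Extending work of Erd\'elyi and
Rothe~\cite{ER10}, Erd\'elyi, Piras, and Rothe~\cite[Theorem~3.1]{EPR10a}
classified it as resistant to $19$ types, vulnerable to two, and susceptible
to the last one. The last type later turned out to be a resistance as
well~\cite{EPR11}. The argument in~\cite{EPR10a} uses seven constructions,
with $35$ groups of voters between them, as well as separate susceptibility
proofs and a multistage greedy algorithm. The most complete later treatment
that we know of is by Erd\'elyi, Fellows, Rothe, and Schend~\cite{EFRS15},
which merges \cite{EF10,EPR10a,EPR10b,EPR11}. It also covers Bucklin voting
and parameterized hardness, and it too divides the control types among
several reductions, three of them for partition of voters alone.

We prove the whole classification for fallback voting, in the unique-winner
model, with two constructions that have nine groups of voters between them.
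The only result we assume is the NP-hardness of Satisfiability. The idea is
to analyze the subelections of one election once, without reference to any
control action. In each construction a default candidate wins the full
election, and a challenger~$w$ takes over in the subelections that encode a
satisfying assignment. The individual control problems, constructive and
destructive alike, then take a few lines each. The same elections witness
susceptibility.

Several ingredients come from earlier work. Serving many candidate-control
types with one election, by comparing the level~$2$ scores of two
candidates, is the approach of \cite[Construction~3.5]{EPR10a}, which
resembles the Hitting Set construction for plurality in~\cite{HHR07}. Also
from~\cite{EPR10a} are the votes that place a set to be hit between two
rivals, the use of more rivals than the chair can delete, and the device of
giving one candidate exactly half of the first places. Our covering test for
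voters, in which each vote ranks what it fails to cover above~$w$ and
single-candidate votes fix the size of the cover, is that of Erd\'elyi and
Fellows for adding voters~\cite[Theorem~3.3]{EF10}. Looping over a rival and
a level is part of the algorithm in~\cite{EPR10a}, and counting votes by
kind is familiar from elections with few candidates (see,
e.g.,~\cite{FHH09}).

Two additions let these ingredients cover all cases. For candidate control,
we replace the size bound on a hitting set by a consistency test on pairs of
literals. This test keeps working when candidates are deleted, so
constructive deletion needs no construction of its own. For voter control,
every vote begins with one of two candidates, so that only evenly split
subelections need attention. A single group of votes then protects the
default candidate in the first round and lets $w$ beat that candidate in a
two-candidate final.

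Section~\ref{sec:preliminaries} defines the control problems and the voting
system, Section~\ref{sec:results} contains the proof, and
Section~\ref{sec:conclusions} discusses its scope.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Elections and Electoral Control}

An election $(C,V)$ consists of a finite candidate set~$C$ and a list~$V$ of
votes, with one entry per voter. We write $U\subseteq V$ for a sublist. For
$A\subseteq C$, the election $(A,V)$ is obtained by erasing the candidates
outside~$A$ from every vote.

An instance of a control problem names a distinguished candidate. The
chair's goal is that this candidate be the unique winner
(\emph{constructive} control) or not be the unique winner
(\emph{destructive} control). The question is whether an action of the
permitted sort achieves the goal. There are eleven sorts of action.
\begin{itemize}
\item \emph{Adding candidates} (two sorts). Add to the qualified candidates
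  some members of a given set of spoilers, either up to a given limit or
  without limit.
\item \emph{Deleting candidates} (one). Delete candidates up to a given
  limit. The distinguished candidate may not be deleted.
\item \emph{Partition and run-off partition of candidates} (four). Split $C$
  into $C_1$ and~$C_2$. In run-off partition, the candidates promoted from
  $(C_1,V)$ meet those promoted from $(C_2,V)$ in a final round. In
  partition without run-off, they meet all of~$C_2$.
\item \emph{Adding voters and deleting voters} (two). Up to a given limit,
  add votes from a given pool to the registered votes, or delete votes.
\item \emph{Partition of voters} (two). Split $V$ into $V_1$ and~$V_2$. The
  candidates promoted from $(C,V_1)$ and from $(C,V_2)$ meet in a final
  round.
\end{itemize}
Every final round uses all of~$V$. Each partition problem is counted twice
because there are two promotion rules. In model TP (``ties promote''), all
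winners of a subelection advance. In model TE (``ties eliminate''), a winner
advances only if it is the unique winner.

A voting system is \emph{susceptible} to a control type if, in some
instance, the chair's goal fails without control and is achieved by a
permitted action. A susceptible system is \emph{resistant} if the control
problem is NP-hard under polynomial-time many-one reductions, and
\emph{vulnerable} if the problem is in~P.

\subsection{Fallback Voting}

A fallback vote ranks the candidates that the voter approves of, who may
form any subset of~$C$. We list these candidates from best to worst and omit
the others. A set occurring in a vote stands for its members in a fixed
order. The first candidate in a vote \emph{heads} it.

\begin{definition}[Brams and Sanver \cite{BS09}]
For $i\geq 0$, the \emph{level~$i$ score} $\score^i(a)$ of a candidate~$a$
in $(C,V)$ is the number of votes that list $a$ in one of their first $i$
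positions. We say that $a$ has a \emph{majority on level~$i$} if
$\score^i(a)>\|V\|/2$. The \emph{decisive level} is the first level on which
some candidate has a majority, or $\|C\|+1$ if there is no such level. The
\emph{winners} are the candidates with the highest score on the decisive
level.
\end{definition}

For $i\geq\|C\|$, the level~$i$ score is the number of approvals, so
approvals decide when no one has a majority. Since scores do not decrease
with the level, a candidate who is alone in having a majority on some level
is the unique winner. We use this fact without further comment.

\section{Results}
\label{sec:results}

\subsection{Overview}

\begin{theorem}
\label{thm:main}
In the unique-winner model, fallback voting is vulnerable to destructive
control by adding voters and by deleting voters, and is resistant to the
other $20$ control types of Section~\ref{sec:preliminaries}.
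\end{theorem}

\begin{table}[ht]
\centering
{\small
\begin{tabular}{|l||c|c|c|}
\hline
Control by & Const. & Dest. & Theorem \\ \hline\hline
Adding Candidates (limited, unlimited) & R & R & \ref{thm:candidates} \\ \hline
Deleting Candidates & R & R & \ref{thm:candidates} \\ \hline
Partition of Candidates (TE, TP) & R & R & \ref{thm:candidates} \\ \hline
Run-off Partition of Candidates (TE, TP) & R & R & \ref{thm:candidates} \\ \hline
Adding Voters & R & V & \ref{thm:voters}, \ref{thm:easy} \\ \hline
Deleting Voters & R & V & \ref{thm:voters}, \ref{thm:easy} \\ \hline
Partition of Voters (TE, TP) & R & R & \ref{thm:voters} \\ \hline
\end{tabular}}
\caption{Control in fallback voting (R: resistant, V: vulnerable).}
\label{tab:results}
\end{table}

Table~\ref{tab:results} shows where each case is proved.
Theorem~\ref{thm:main} contains \cite[Theorem~3.1]{EPR10a}, which asserts
only susceptibility for destructive control by partition of voters in model
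TE and is otherwise the same.

Both reductions start from the following NP-complete problem~\cite{GJ79}.
\begin{description}
\item[Name:] Satisfiability.
\item[Instance:] A set $L=\{x_1,\bar x_1,\ldots,x_n,\bar x_n\}$ of literals,
  $n\geq1$, and a set $F$ of $m$ clauses, each a nonempty subset of~$L$.
\item[Question:] Does $F$ have a \emph{model}, that is, a set $M\subseteq L$
  that meets every clause and contains no pair $\{x_i,\bar x_i\}$?
\end{description}
We assume that each pair $\{x_i,\bar x_i\}$ is itself a clause of~$F$. Adding
these tautologies does not affect satisfiability. Then every model has
exactly $n$ elements, so neither $\emptyset$ nor $L$ is a model. Conversely,
a set of at most $n$ literals that meets every clause is a model.

\subsection{Susceptibility}

No separate examples are needed. For each of the $22$ types, the proofs
below turn any satisfiable formula into an instance in which the chair's
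goal initially fails and can be achieved. We note the initial winner in each
case.

\subsection{Candidate Control}

In the first construction, the literals that take part in a subelection play
the role of an assignment.

\begin{construction}
\label{con:candidates}
Given $(L,F)$, let $N=2(n+m)$ and let $R=\{c_0,c_1,\ldots,c_n\}$, ordered by
index. The candidate set is $C=L\cup R\cup\{w\}$, and $V$ consists of the
following $2N+2$ votes.
\begin{center}\upshape
\begin{tabular}{cll}
Group & Number of votes & Vote \\ \hline
1 & two for each $i$, $1\leq i\leq n$ & $x_i\ \ \bar x_i\ \ w$ \\
2 & two for each clause $K\in F$ & $w\ \ K\ \ R$ \\
3 & one & $w\ \ R$ \\
4 & two & $c_0\ \ w\ \ c_1\ \cdots\ c_n$ \\
5 & $N-1$ & $R$
\end{tabular}
\end{center}
\end{construction}

\begin{lemma}
\label{lem:candidates}
Suppose that $A\subseteq C$ contains $c_0$, or meets both $R$ and~$L$. Let
$c$ be the first member of $R$ that lies in~$A$. If $w\in A$ and $A\cap L$
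is a model, then $w$ is the unique winner of $(A,V)$. Otherwise, $c$ is the
unique winner.
\end{lemma}

\begin{proof}
A majority takes $N+2$ votes. If $w\notin A$, then $c$ heads the $N+2$ votes
of groups 3--5 and wins on level~1. So let $w\in A$.

Only $c$ and $w$ can have a majority on level~2. Indeed, literals occur only
in the $N$ votes of groups 1 and~2, and the members of $R-\{c\}$ can be in
the first two positions only in group~5.

Neither $c$ nor $w$ has a majority on level~1. Candidate $c$ heads at most
the $N+1$ votes of groups 4 and~5. Candidate $w$ occurs in $N+3$ votes and
fails to head at least two of them: those of group~4 if $c_0\in A$, and two
of group~1 if $A$ meets~$L$.

Let $\alpha$ be the number of pairs $\{x_i,\bar x_i\}$ contained in~$A$, and
let $\beta$ be the number of clauses disjoint from~$A$. Then
\[
\score^2(w)=N+3-2\alpha
\qquad\text{and}\qquad
\score^2(c)=N+2+2\beta .
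\]
Thus level~2 is decisive. The unique winner is $w$ if $\alpha=\beta=0$,
which says that $A\cap L$ is a model, and it is $c$ otherwise.
\end{proof}

\begin{theorem}
\label{thm:candidates}
Fallback voting is resistant to all $14$ types of candidate control.
\end{theorem}

\begin{proof}
Use Construction~\ref{con:candidates}, with distinguished candidate $w$ in
the constructive cases and $c_0$ in the destructive cases. For adding
candidates, the members of $R\cup\{w\}$ are qualified and the literals are
the spoilers. In all other cases the given election is $(C,V)$. The limit,
where there is one, is~$n$. By Lemma~\ref{lem:candidates}, $c_0$ is initially
the unique winner. We show that $F$ has a model if and only if the chair can
succeed.

Let $M$ be a model and put $C_1=M\cup R\cup\{w\}$ and $C_2=L-M$. By the
lemma, $w$ is the unique winner of $(C_1,V)$. The chair obtains this
election by adding the $n$ spoilers in~$M$, or by deleting the $n$
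candidates in~$C_2$. In each partition problem, the partition $(C_1,C_2)$
leads to a final round consisting of $w$ and possibly some literals. There
$w$ has $N+3$ approvals and each literal has at most~$N$, so only $w$
reaches a majority. In every case $w$ becomes the unique winner, which
achieves both the constructive and the destructive goal.

Now suppose that $F$ has no model. By the lemma, $c_0$ is the unique winner
of every election $(A,V)$ with $c_0\in A$. Hence $c_0$ remains the unique
winner after any addition, any partition, and any deletion that
spares~$c_0$. Deleting $c_0$ is allowed only in the constructive case. But
after at most $n$ deletions some member of $R$ and some literal remain, so
the lemma still applies and $w$ does not win.
\end{proof}

\subsection{Voter Control}

In the second construction the clauses are candidates and the literals are
voters.

\begin{construction}
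\label{con:voters}
Given $(L,F)$, let $F_\ell=\{K\in F\mid \ell\notin K\}$ for each
$\ell\in L$. The candidate set is $C=F\cup\{c,d,e,w,z\}$, and $V$ consists
of the following $4n$ votes.
\begin{center}\upshape
\begin{tabular}{cll}
Group & Number of votes & Vote \\ \hline
1 & one for each literal $\ell\in L$ & $c\ \ d\ \ e\ \ F_\ell\ \ w$ \\
2 & one & $z\ \ F\ \ w$ \\
3 & $n-1$ & $z$ \\
4 & $n$ & $z\ \ w\ \ c$
\end{tabular}
\end{center}
\end{construction}

Call $U\subseteq V$ \emph{balanced} if $c$ and $z$ head equally many of its
votes. The list $V$ is balanced. If $U$ is not balanced, then whichever of
$c$ and $z$ heads more of its votes is the unique winner of $(C,U)$, on
level~1. The next lemma treats the other sublists.

\begin{lemma}
\label{lem:first-round}
Let $U\subseteq V$ be balanced, and let $M$ be the set of literals whose
votes are in~$U$.
\begin{enumerate}
\item If $U$ has a vote of group~4, then $c$ is the unique winner of
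  $(C,U)$.
\item If $U$ has no vote of group 2 or~4, then $d$ and $e$ are both winners
  of $(C,U)$.
\item If $U$ has the vote of group~2 and no vote of group~4, then $w$ is the
  unique winner of $(C,U)$ if $M$ is a model, and is not a winner otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\|M\|$. Each of $c$ and $z$ heads $p$ votes of~$U$, and a majority
takes $p+1$ votes.

(1) On level~3, candidates $d$ and $e$ score only in the votes headed
by~$c$, and the candidates outside $\{c,d,e\}$ score only in the votes headed
by~$z$. So none of them has a majority on this level, whereas
$\score^3(c)\geq p+1$.

(2) The votes headed by $z$ approve of no one else, and the other votes do
not approve of~$z$. So no candidate has more than $p$ approvals, and $d$ and
$e$ have exactly~$p$. (This includes the empty list, on which all candidates
tie.)

(3) Here $p\leq n$, since groups 2 and~3 have $n$ votes together. Each of
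$c,d,e,z$ has $p$ approvals, $w$ has $p+1$, and a clause $K$ has
$p+1-\|K\cap M\|$. If $M$ is a model, then only $w$ reaches a majority. If
not, then $M$ misses some clause~$K$, because $\|M\|\leq n$. All $p+1$ votes
that approve of $w$ then rank $K$ above~$w$, so $K$ has a majority on an
earlier level than~$w$.
\end{proof}

The second lemma describes the final rounds that we need.

\begin{lemma}
\label{lem:final-round}
The unique winner of $(\{c,w\},V)$ is~$w$. If $c\in A\subseteq C$, and if
$w\notin A$ or $\{d,e\}\subseteq A$, then the unique winner of $(A,V)$
is~$c$.
\end{lemma}

\begin{proof}
A majority takes $2n+1$ votes. In $(\{c,w\},V)$, the scores of $c$ and $w$
are $2n$ and $n+1$ on level~1, and $3n$ and $3n+1$ on level~2. So $w$ wins
on level~2.

In $(A,V)$ we have $\score^3(c)=3n$, and no one else has a majority on
level~3. Indeed, each of $d,e,z$ has $2n$ approvals, and a clause $K$ has
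$2n+1-\|K\|\leq 2n$. If $w\in A$, then $c,d,e$ fill the first three
positions in group~1, so $\score^3(w)\leq n+1\leq 2n$.
\end{proof}

\begin{theorem}
\label{thm:voters}
Fallback voting is resistant to constructive control by adding and by
deleting voters, and to constructive and destructive control by partition of
voters in models TE and TP.
\end{theorem}

\begin{proof}
Use Construction~\ref{con:voters}, with distinguished candidate $w$ in the
constructive cases and $c$ in the destructive cases. For adding voters, only
the vote of group~2 is registered and the others form the pool, so $z$ is
initially the unique winner. In the other cases the given election is
$(C,V)$, whose unique winner is $c$ by Lemma~\ref{lem:first-round}(1). The
limit, where there is one, is~$2n$. We show that $F$ has a model if and only
if the chair can succeed.

Let $M$ be a model. Let $V_1$ consist of the $n$ votes of the literals
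in~$M$ and the $n$ votes of groups 2 and~3, and let $V_2=V-V_1$. Both lists
are balanced. By Lemma~\ref{lem:first-round}, $w$ is the unique winner of
$(C,V_1)$ and $c$ is the unique winner of $(C,V_2)$. The chair obtains
$(C,V_1)$ by adding $2n-1$ votes or by deleting $2n$ votes. Under either
promotion rule, the partition $(V_1,V_2)$ leads to the final round
$(\{c,w\},V)$, whose unique winner is $w$ by Lemma~\ref{lem:final-round}.

Now suppose that $F$ has no model. Then $w$ can be a winner of an election
$(C,U)$, $U\subseteq V$, only in case~(2) of Lemma~\ref{lem:first-round}.
Therefore
\begin{equation}
\label{eq:company}
\text{whenever $w$ is a winner of $(C,U)$, so are $d$ and $e$.}
\end{equation}
In particular, adding or deleting voters cannot make $w$ the unique winner.

Consider any partition of~$V$. Since $V$ is balanced, either $c$ heads more
than half of the votes in one part, or both parts are balanced and one of
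them has a vote of group~4. Either way $c$ is the unique winner of one part
and reaches the final round. By~\eqref{eq:company}, $w$ cannot reach the
final round in model TE, and reaches it in model TP only together with $d$
and~$e$. By Lemma~\ref{lem:final-round}, $c$ is the unique winner of the
final round, so the chair achieves neither goal.
\end{proof}

It remains to prove the two vulnerabilities. The point is that the defeat of
a candidate can be certified by one rival and one level.

\begin{lemma}
\label{lem:certificate}
Let $(C,U)$ be any election and let $c\in C$. Then $c$ fails to be the
unique winner if and only if there are $a\in C-\{c\}$ and
$i\in\{1,\ldots,\|C\|+1\}$ such that
\begin{enumerate}
\item[(a)] $\score^{i-1}(c)\leq\|U\|/2$,
\item[(b)] $\score^{i}(a)\geq\score^{i}(c)$, and
\item[(c)] $\score^{i}(a)>\|U\|/2$ or $i=\|C\|+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
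Let $j$ be the decisive level. If $c$ is not the unique winner, take $i=j$
and any winner $a\neq c$. Conversely, (c) gives $j\leq i$. If $j=i$, then $c$
is not the unique winner by~(b). If $j<i$, then $j\leq\|C\|$, so every winner
has a majority on level~$j$. By~(a), $c$ has none.
\end{proof}

\begin{theorem}
\label{thm:easy}
For destructive control, fallback voting is vulnerable both to adding voters
and to deleting voters.
\end{theorem}

\begin{proof}
For susceptibility, take $V$ and $V_1$ from the proof of
Theorem~\ref{thm:voters} for a satisfiable formula. Passing from $V$
to~$V_1$ dethrones~$c$, and passing from $V_1$ to~$V$ dethrones~$w$.

Now take any instance of either problem, with candidate set~$C$,
distinguished candidate~$c$, limit~$k$, and $t$ votes in all, including any
pool. Fix a pair $(a,i)$ in the range of Lemma~\ref{lem:certificate}. Sort
the votes into six kinds, according to whether $c$ is listed before
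position~$i$, at position~$i$, or neither, and whether or not $a$ is listed
in the first $i$ positions. Conditions (a)--(c) depend only on how many votes
of each kind the resulting list $U$ contains.

There are at most $(t+1)^6$ ways to choose how many of the available votes
of each kind to add (or delete), with at most $k$ in total. Try them all,
for each of the fewer than $\|C\|^2$ pairs $(a,i)$, and accept if (a)--(c)
ever hold. This takes polynomial time, is correct by
Lemma~\ref{lem:certificate}, and finds a successful action whenever there is
one.
\end{proof}

Theorems~\ref{thm:candidates}, \ref{thm:voters}, and~\ref{thm:easy} together
prove Theorem~\ref{thm:main}.

\begin{remark}
Theorem~\ref{thm:voters} also avoids a flaw in the version of~\cite{EPR10a}
dated April~20, 2010. (We have not checked later versions on this point.)
For destructive control by partition of voters in model TP, Claim~3.16 there
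asserts that $c$ wins one part of every partition of the election in
Construction~3.15. In the notation of that construction, let $k\geq2$ and let
all $\|S_i\|\geq2$. Form one part from the vote $w\ c$, two votes $c\ w$, and
one vote $w\ S_1\ c$. Then $w$ alone wins this part, on level~2. The other
part has $2h$ votes, where $h=n(k+1)+2m+mk-2$. On level~3, $w$ scores
$h+k-1$ in it and everyone else at most~$h$. So $w$ alone wins both parts,
whether or not a small hitting set exists.
\end{remark}

\section{Conclusions and Open Questions}
\label{sec:conclusions}

Two elections account for all $20$ resistances of fallback voting in the
unique-winner model, and a test on three scores accounts for its two
vulnerabilities. The classification itself was known, and our contribution
is the proof.

Both constructions use votes that approve of only some candidates, and their
limits grow with the number of variables. They therefore do not replace the
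proofs of the Bucklin resistances or of the W[2]-hardness results
in~\cite{EF10,EPR10b,EFRS15}. Can Construction~\ref{con:voters} be adapted to
complete rankings? An adaptation that kept all six reductions would settle
destructive control by partition of voters in model TP for Bucklin voting,
the case left open in~\cite{EFRS15}.

{\small
\begin{thebibliography}{FHHR09}

\bibitem[BS09]{BS09}
S.~Brams and R.~Sanver.
Voting systems that combine approval and preference.
In \emph{The Mathematics of Preference, Choice, and Order: Essays in Honor of
Peter C.~Fishburn}, pages 215--237. Springer, 2009.

\bibitem[BTT92]{BTT92}
J.~Bartholdi~III, C.~Tovey, and M.~Trick.
How hard is it to control an election?
\emph{Mathematical and Computer Modelling}, 16(8/9):27--40, 1992.

\bibitem[EF10]{EF10}
G.~Erd\'elyi and M.~Fellows.
Parameterized control complexity in fallback voting.
arXiv:1004.3659, 2010.

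\bibitem[EFRS15]{EFRS15}
G.~Erd\'elyi, M.~Fellows, J.~Rothe, and L.~Schend.
Control complexity in Bucklin and fallback voting: A theoretical analysis.
\emph{Journal of Computer and System Sciences}, 81(4):632--660, 2015.
Our comparison refers to the technical report, arXiv:1103.2230.

\bibitem[EPR10a]{EPR10a}
G.~Erd\'elyi, L.~Piras, and J.~Rothe.
Control complexity in fallback voting.
arXiv:1004.3398, April 2010.

\bibitem[EPR10b]{EPR10b}
G.~Erd\'elyi, L.~Piras, and J.~Rothe.
Bucklin voting is broadly resistant to control.
arXiv:1005.4115, 2010.

\bibitem[EPR11]{EPR11}
G.~Erd\'elyi, L.~Piras, and J.~Rothe.
The complexity of voter partition in Bucklin and fallback voting: Solving
three open problems.
In \emph{Proceedings of the 10th International Conference on Autonomous
Agents and Multiagent Systems}, 2011.

\bibitem[ER10]{ER10}
G.~Erd\'elyi and J.~Rothe.
Control complexity in fallback voting.
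In \emph{Proceedings of Computing: the 16th Australasian Theory Symposium},
pages 39--48, 2010.

\bibitem[FHH09]{FHH09}
P.~Faliszewski, E.~Hemaspaandra, and L.~Hemaspaandra.
How hard is bribery in elections?
\emph{Journal of Artificial Intelligence Research}, 35:485--532, 2009.

\bibitem[FHHR09]{FHHR09}
P.~Faliszewski, E.~Hemaspaandra, L.~Hemaspaandra, and J.~Rothe.
Llull and Copeland voting computationally resist bribery and constructive
control.
\emph{Journal of Artificial Intelligence Research}, 35:275--341, 2009.

\bibitem[GJ79]{GJ79}
M.~Garey and D.~Johnson.
\emph{Computers and Intractability: A Guide to the Theory of
NP-Completeness}. W.~H.~Freeman, 1979.

\bibitem[HHR07]{HHR07}
E.~Hemaspaandra, L.~Hemaspaandra, and J.~Rothe.
Anyone but him: The complexity of precluding an alternative.
\emph{Artificial Intelligence}, 171(5--6):255--285, 2007.

\end{thebibliography}
}

\end{document}
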